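# Finding Local Minimizers of the 1-Laplacian Cheeger Problem Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cheeger constant of a graph is the minimum of the total variation over a non-convex set, and a recent ADMM algorithm seeks it by collecting local minimizers from many initial guesses. In this paper, we ask whether a local minimizer is any easier to find than the Cheeger cut, and we show that it is not. For some $\gamma>0$, it is NP-hard to find a vector within weighted $\ell^1$ distance $1-n^{-\gamma}$ of any local minimizer, although the zero vector is at distance $1$ from all of them. This holds for unweighted graphs of maximum degree three on which every local minimizer is global. The main tool is that four pendant trees can remove all local minimizers above a prescribed level. We also prove that recognizing a local minimizer is coNP-complete, and that a local minimizer of one sign satisfies a sharp approximation bound.

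**AMS subject classifications:** 05C85, 65K10, 68Q17, 90C26

**Key words:** Cheeger cuts, 1-Laplacian of graphs, local minimizers, computational complexity.

## 1. Introduction

Many clustering tasks amount to splitting a graph into two large parts joined by few edges. The Cheeger cut is a standard model for such a split, and computing it is NP-hard [16]. Linear spectral methods only approximate it. The graph 1-Laplacian gives an exact continuous formulation [5, 10]: the Cheeger constant is the minimum of the total variation $I(x)$ over the set $\pi$ of normalized vectors with median zero.

Several algorithms are built on this formulation, including the inverse power method [10], the steepest descent method [3], the cell descent method [6], and the recent dual-norm power method [12]. Their convergence theory concerns eigenvectors or critical points, which need not be local minimizers. Shao and Yang [15] obtained local optimality by passing to a different continuous objective. Zhu [19] applied the alternating direction method of multipliers (ADMM) directly on $\pi$. Since a global minimizer cannot be guaranteed, the strategy in [19] is to compute local minimizers from many initial guesses and keep the best one.

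This strategy presumes that a single local minimizer is affordable. Is it? The hardness of the global problem does not decide the matter. For instance, on every connected bipartite graph the bipartition, which is the worst possible cut, gives a local minimizer. A hardness proof has to exclude all such cheap answers.

Bresson et al. [3] characterized the local minima of the relaxed Cheeger problem in terms of cuts, but to our knowledge the complexity of finding one has not been studied. The closest complexity results concern other classes of functions. Ahmadi and Zhang [1] proved that it is NP-hard to approximate a local minimizer of a quadratic function over a polytope, and Tian and So [18] proved that testing stationarity is hard for general piecewise affine functions. Those reductions are free to design the objective, whereas here both the objective and the constraint are dictated by an unweighted graph.

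In this paper, we prove that, unless P = NP, no polynomial-time algorithm can always get substantially closer to a local minimizer than the zero vector does (Theorem 4.2). This remains true if the algorithm may return polynomially many candidates, so restarts do not help. The hard graphs have maximum degree three, which is the least possible, and all of their local minimizers are global. We also show what a local minimizer certifies: if it has one sign and its support carries a fraction $\sigma<1/2$ of the volume, then its value is within the factor $1/(1-2\sigma)$ of the Cheeger constant, and this factor is sharp.

Section 2 recalls the 1-Laplacian formulation and a criterion for local minimality. Section 3 studies the values that local minimizers can take. The hardness results are proved in Section 4, followed by examples in Section 5 and a conclusion in Section 6.

## 2. Review of the 1-Laplacian and local minimality

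Let $G=(V,E)$ be a connected simple graph with $n\ge2$ vertices, $m$ edges, degrees $d_i$, and an oriented $m\times n$ incidence matrix $B$. Put $D=\mathrm{diag}(d_i)$, $\mathrm{Vol}(S)=\sum_{i\in S}d_i$, and $d=\mathrm{Vol}(V)$. With $\partial S$ denoting the set of edges leaving $S$, the Cheeger constant is
$$h(G)=\min_{0<\mathrm{Vol}(S)\le d/2}\frac{|\partial S|}{\mathrm{Vol}(S)}.$$
Throughout the paper,
$$\|x\|=\sum_i d_i|x_i|,\qquad (v,x)_d=\sum_i d_iv_ix_i,\qquad I(x)=\sum_{\{i,j\}\in E}|x_i-x_j|.$$
Let $\delta^+(x)$, $\delta^-(x)$, and $\delta^0(x)$ be the volumes of the sets on which $x$ is positive, negative, and zero. In the form given in [6, Lemma 2], the feasible set is
$$\pi=\{x\in\mathbb R^n:\ \|x\|=1,\ \delta^+(x)\le d/2,\ \delta^-(x)\le d/2\}.$$

**Theorem 2.1** ([5, Theorems 5.12 and 5.15]). *One has $h(G)=\min_{x\in\pi}I(x)$.*

By a *local minimizer* we mean a point $x\in\pi$ such that $I(y)\ge I(x)$ for all $y\in\pi$ near $x$. We call $I(x)$ its *value*.

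Let $\mathrm{Sgn}(x)$ be the set of $v\in[-1,1]^n$ with $v_i=\mathrm{sign}(x_i)$ whenever $x_i\ne0$, and set
$$W(x)=\{v\in\mathrm{Sgn}(x):\ (v,\mathbf 1)_d=0\}.$$
For $x\in\pi$ this polytope is nonempty, because on $\mathrm{Sgn}(x)$ the sum $(v,\mathbf 1)_d$ ranges from $2\delta^+(x)-d\le0$ to $d-2\delta^-(x)\ge0$. A *flow* is a vector $p\in[-1,1]^m$, and $(B^Tp)_i$ is its net outflow at the vertex $i$.

The next lemma is the usual stationarity criterion for a difference of convex functions, see [13], adapted to $\pi$. For a description in terms of cuts, see [3].

**Lemma 2.1.** *For $x\in\pi$ and $\mu=I(x)$, the following are equivalent:*

(a) *$x$ is a local minimizer;*

(b) *$I(y)\ge\mu(v,y)_d$ for all $v\in W(x)$ and $y\in\mathbb R^n$;*

(c) *for every $v\in W(x)$ there is a flow $p$ with $B^Tp=\mu Dv$.*

*Any flow as in* (c) *sends one unit from $i$ to $j$ on each edge with $x_i>x_j$.*

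*Proof.* Assume (a), fix $v\in W(x)$, and let $\max_i|y_i-x_i|\le\epsilon$. Let $c$ be the least number in $[-\epsilon,\infty)$ with $\mathrm{Vol}\{y>c\}\le d/2$. Then $c\le\epsilon$, since $\{y>\epsilon\}\subset\{x>0\}$. Also $\mathrm{Vol}\{y<c\}\le d/2$. This follows from minimality if $c>-\epsilon$, and from $\{y<-\epsilon\}\subset\{x<0\}$ otherwise.

For small $\epsilon$, the point $(y-c\mathbf 1)/\|y-c\mathbf 1\|$ therefore lies in $\pi$ and is near $x$. Hence
$$I(y)\ge\mu\|y-c\mathbf 1\|\ge\mu(v,y-c\mathbf 1)_d=\mu(v,y)_d.$$
The convex function $I-\mu(v,\cdot)_d$ thus has the local minimum $0$ at $x$, which gives (b).

Assume (b). If $y\in\pi$ is near $x$, then $\emptyset\ne W(y)\subset W(x)$. Taking $v\in W(y)$ gives $I(y)\ge\mu$, which is (a).

Conditions (b) and (c) are equivalent because $I$ is the support function of $B^T[-1,1]^m$. Finally, a flow as in (c) satisfies $p^TBx=\mu(v,x)_d=\sum_e|(Bx)_e|$, which proves the last assertion. $\square$

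A point $x\in\pi$ is an eigenvector of the 1-Laplacian when (c) holds for *some* $v\in W(x)$. Local minimality asks for *every* $v$, and this difference drives all of our arguments.

The *level sets* of $x$ are the nonempty sets $\{x>\tau\}$ and $\{x<-\tau\}$ with $\tau\ge0$. For $x\in\pi$ they have volume at most $d/2$. Let $x$ be a local minimizer of value $\mu$. Summing (c) over a set of vertices gives
$$|\partial T|\ge\mu\,|(v,\mathbf 1_T)_d|\quad\text{for all }T\subset V,\ v\in W(x),\tag{2.1}$$
$$|\partial S|=\mu\,\mathrm{Vol}(S)\quad\text{for every level set }S\text{ of }x.\tag{2.2}$$

Local minimizers are indeed the target of the algorithm in [19]. For parameters $r_1,r_2>0$, it minimizes
$$\|y\|_1+\frac{r_1}2\|y-Bx+\lambda_1\|_2^2+\frac{r_2}2\|x-z+\lambda_2\|_2^2$$
in turn over $x\in\mathbb R^n$, $y\in\mathbb R^m$, and $z\in\pi$, where the norms are unweighted. It then adds $y-Bx$ to $\lambda_1$ and $x-z$ to $\lambda_2$.

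**Proposition 2.1.** *If the three sub-problems are solved exactly and the iterates converge to $(x,y,z;\lambda_1,\lambda_2)$, then $x$ is a local minimizer.*

*Proof.* The multiplier updates give $y=Bx$ and $z=x$. The first two sub-problems give $r_2\lambda_2=r_1B^T\lambda_1$ and $-r_1\lambda_1\in\mathrm{Sgn}(Bx)$. So $g=-r_2\lambda_2$ is a subgradient of $I$ at $x$. The third shows that $x$ is a nearest point of $\pi$ to $x-g/r_2$.

If $x'\in\pi$ is near $x$, all points of the segment $(x,x']$ have norm one and the sign pattern of $x'$, so they lie in $\pi$. Hence $g^T(x'-x)\ge0$, and $I(x')\ge I(x)$. $\square$

## 3. Values of local minimizers

In this section, we use the freedom in the choice of $v\in W(x)$ in two ways. We first optimize $v$ against a given set, and then make $v$ take only the values $\pm1$ on a given subgraph.

### 3.1. A local-to-global inequality

**Lemma 3.1.** *Let $x\in\pi$ and $T\subset V$. Put*
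$$t=\mathrm{Vol}\{i\in T:x_i=0\},\quad b=\sum_{i\in T}d_i\,\mathrm{sign}(x_i),\quad \alpha=\frac d2-\delta^+(x),\quad\beta=\frac d2-\delta^-(x).$$
*Then*
$$\max_{v\in W(x)}(v,\mathbf 1_T)_d=b-t+2\min\{t,\alpha\},\qquad\max_{v\in W(x)}(-v,\mathbf 1_T)_d=-b-t+2\min\{t,\beta\}.$$

*Proof.* On the zeros of $x$, write $v_i=2\theta_i-1$ with $\theta_i\in[0,1]$. The constraint $(v,\mathbf 1)_d=0$ becomes $\sum d_i\theta_i=\alpha$. The largest part of this sum that can be placed in $T$ is $\min\{t,\alpha\}$. This gives the first formula, and replacing $x$ by $-x$ gives the second. $\square$

**Theorem 3.1.** *Let $x$ be a local minimizer of value $\mu$ whose support has volume $s$, and let $\mathrm{Vol}(T)\le d/2$. Then*
$$|\partial T|\ge\mu\,(\mathrm{Vol}(T)-s).\tag{3.1}$$
*If $x\ge0$ or $x\le0$, then $|\partial T|\ge\mu\min\{\mathrm{Vol}(T),\,d/2-s\}$, and consequently*
$$\Big(1-\frac{2s}d\Big)\mu\le h(G)\le\mu.\tag{3.2}$$

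*Proof.* By (2.1), $|\partial T|/\mu$ is at least each of the two maxima in Lemma 3.1. Since $\alpha+\beta=d-s$, their average is
$$\min\{t,\alpha\}+\min\{t,\beta\}-t=\min\{t,\ \alpha,\ \beta,\ d-s-t\}.$$
Each of these four numbers is at least $\mathrm{Vol}(T)-s$, which proves (3.1).

Now let $x\ge0$; the other case is symmetric. Then $\alpha=d/2-s$, $\beta=d/2\ge t$, and $b=\mathrm{Vol}(T)-t$. If $t\le\alpha$, the first maximum equals $\mathrm{Vol}(T)$. If $t>\alpha$, the average equals $\alpha$. This proves the second bound, and applying it to a Cheeger cut gives (3.2). $\square$

Section 5 shows that (3.2) is sharp. It fails for eigenvectors in general: the normalized indicator of any single vertex is an eigenvector of value $1$, however small $h(G)$ is.

Lemma 3.1 also shows that allowing a small slope does not enlarge the set of local minimizers.

**Proposition 3.1.** *Let $0\le\epsilon<1/(4d^3)$. If $x\in\pi$ satisfies $I(y)\ge I(x)-\epsilon\|y-x\|$ for all $y\in\pi$ near $x$, then $x$ is a local minimizer.*

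*Proof.* Suppose that $x$ is not a local minimizer, and put $\mu=I(x)$. We first find $v\in W(x)$ and $u\in[-1,1]^n$ such that, for small $t>0$,
$$I(x+tu)-\mu(v,x+tu)_d\le-2t/d^2.\tag{3.3}$$
If the ratio $|\partial S|/\mathrm{Vol}(S)$ of some level set differs from $\mu$ by at least $2/d^2$, take any $v$ and $u=\pm\mathbf 1_S$. Near $t=0$ the left side is linear in $t$ with slope $\pm(|\partial S|-\mu\mathrm{Vol}(S))$, so one sign works.

Otherwise, all level sets have the same ratio, because distinct fractions with denominators at most $d/2$ differ by at least $4/d^2$. By the coarea formula this ratio is $\mu$, so $\mu$ has denominator at most $d/2$. Condition (b) of Lemma 2.1 fails, and by the coarea formula it fails for an indicator $\mathbf 1_T$. Choose $v$ to maximize $(v,\mathbf 1_T)_d$. The maximum is an integer by Lemma 3.1, so $|\partial T|-\mu(v,\mathbf 1_T)_d\le-2/d$. Subadditivity of $I$ gives (3.3) with $u=\mathbf 1_T$.

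As in the proof of Lemma 2.1, there is $|c|\le t$ such that $y'=x+tu-c\mathbf 1$ satisfies $y=y'/\|y'\|\in\pi$. We have $\|y'-x\|\le2td$, and hence $\|y-x\|\le4td$. By (3.3), $I(y')\le\mu\|y'\|-2t/d^2$. For small $t$ this gives $I(y)\le\mu-t/d^2<\mu-\epsilon\|y-x\|$, a contradiction. $\square$

### 3.2. Removing local minimizers with pendant trees

The polytope $W(x)$ is cut out of a cube by only one equation. Therefore, among two disjoint sets, at least one can be kept free of fractional entries.

**Lemma 3.2.** *Let $x\in\pi$, and let $A_1,A_2\subset V$ be disjoint. There are $v\in W(x)$ and $A\in\{A_1,A_2\}$ such that $v$ takes only the values $\pm1$ on $A$, and $v_i\ne v_j$ implies $x_i\ne x_j$ for $i,j\in A$.*

*Proof.* Order the zeros of $x$ with those in $A_1$ first and those in $A_2$ last. Start with $v_i=-1$ at all zeros, and raise these entries continuously to $1$, one after another. Stop when $(v,\mathbf 1)_d=0$. At that moment, either $v=1$ on all zeros in $A_1$, or $v=-1$ on all zeros in $A_2$. On the corresponding set, $v_i$ is a $\pm1$-valued function of $x_i$. $\square$

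A *pendant tree* is an induced rooted tree joined to the rest of $G$ by a single edge at its root. A *branch* consists of a vertex of the tree and all its descendants. Thus exactly one edge leaves each branch.

**Lemma 3.3.** *Let $\mu$ be the value of a local minimizer.*

(i) *If $G$ has two vertex-disjoint odd cycles, then $\mu\ne1$.*

(ii) *If $G$ has two disjoint pendant copies of a rooted tree $A$, then either $\mu\le1/\mathrm{Vol}(A)$, or $\mu=1/\mathrm{Vol}(A')$ for a proper branch $A'$ of $A$.*

*Proof.* Apply Lemma 3.2 to the two cycles or the two trees, and take a flow $p$ with $B^Tp=\mu Dv$.

(i) The selected odd cycle has adjacent vertices $i,j$ with $v_i=v_j=\pm1$. If $\mu=1$, the net outflow at $i$ is $d_iv_i$, so every edge at $i$ carries $v_i$ away from $i$. The same holds at $j$, which is impossible on their common edge.

(ii) If $v$ is constant on the selected tree, (2.1) gives $\mu\mathrm{Vol}(A)\le1$. Otherwise, take a deepest vertex at which $v$ differs from its value at the parent, and let $A'$ be its branch. Then $v$ is constant on $A'$. Moreover, $x$ jumps across the edge $e$ leaving $A'$. Hence $\mu\mathrm{Vol}(A')=|p_e|=1$. $\square$

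A pair of equal trees thus permits only a short list of values above $1/\mathrm{Vol}(A)$. We now choose two pairs whose lists are incompatible.

Define rooted trees $Q_j$, called *combs*, as follows. The tree $Q_1$ is a single vertex, and $Q_2$ is a root with one child. The root of $Q_{j+2}$ has two children: a leaf and the root of $Q_j$. A pendant $Q_j$ has $j$ vertices, volume $2j-1$, and degrees at most three. Each of its proper branches is a copy of $Q_1$, or of $Q_i$ with $i\le j-2$ and $i\equiv j\pmod2$.

**Theorem 3.2.** *Let $j\ge3$. Suppose that $G$ has two vertex-disjoint odd cycles and four disjoint pendant trees, two copies of $Q_j$ and two of $Q_{j-1}$. Then every local minimizer has value at most $1/(2j-1)$.*

*Proof.* Suppose that the value satisfies $\mu>1/(2j-1)$. Applying Lemma 3.3 to the cycles and to $Q_j$ gives $\mu=1/(2i-1)$ with $2\le i\le j-2$ and $i\equiv j\pmod2$. In particular, $\mu>1/(2j-3)$. Applying the lemma to $Q_{j-1}$ now gives $i\equiv j-1\pmod 2$, a contradiction. $\square$

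## 4. Complexity analysis

In this section, we build a graph in which the cuts below a certain level encode the solutions of a formula. Theorem 3.2 then removes every local minimizer above that level.

### 4.1. The construction

An instance $\Phi$ of the NP-complete problem NAE-3SAT has $k\ge2$ variables and $q$ clauses. Each clause is a triple of literals, with repetitions allowed. A *solution* is an assignment under which every clause has both a true and a false literal. We identify it with its set of $k$ true literals. The complement of a solution is again a solution.

We start from the standard reduction to maximum cut [14] and complement the edges as in [8]. Let $F$ be the multigraph on the $2k$ literals with one edge $u\bar u$ for each variable and one triangle for each clause, loops being discarded. Any cut of $F$ has at most $f=k+2q$ edges, with equality exactly for the solutions.

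For distinct literals $u,u'$, let $F_{uu'}\le2q+1$ be their edge multiplicity. Put
$$w_{uu'}=f-F_{uu'}\ge1,\qquad w(T)=\sum_{u\in T,\ u'\notin T}w_{uu'},\qquad w^*=f(k^2-1).$$

**Lemma 4.1.** *If $T$ is a solution, then $w(T)=w^*$. Every other set of literals with $1\le|T|\le k$ satisfies $w(T)/|T|\ge(w^*+1)/k$.*

*Proof.* We have $w(T)\ge f|T|(2k-|T|)-f$, with equality exactly for solutions. This settles the case $|T|=k$. If $|T|<k$, then $w(T)/|T|\ge f(k+1)-f=(w^*+f)/k$. $\square$

To reduce the degrees, we replace each literal by a subgraph that is expensive to split, as is customary for bisection problems; see, for example, [4].

For even $\ell$, the *core* has vertices $a_{ij},b_{ij}$ for $1\le i,j\le\ell$, together with *ports* $t_1,\dots,t_{\ell/2}$. Its edges are:

- the paths $a_{i1}a_{i2}\cdots a_{i\ell}$, called rows;
- the paths $b_{1j}b_{2j}\cdots b_{\ell j}$, called columns;
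- all edges $a_{ij}b_{ij}$;
- the edges from each port $t_i$ to $a_{2i-1,1}$ and $a_{2i,1}$.

Each port will receive one further edge, which is not counted as an edge of the core. All degrees are then at most three. Let $M\ge\ell^2$ be the resulting volume of a core. Note that $t_1a_{11}b_{11}b_{21}a_{21}$ is a cycle of length five.

**Lemma 4.2.** *Suppose that a two-coloring of a core has $e$ bichromatic edges. Then one color class $U$ contains at most $e/2$ ports and satisfies $\mathrm{Vol}(U)\le8\ell e$.*

*Proof.* It suffices to find a class with at most $e/2$ ports and at most $2\ell e$ other vertices. If $e\ge\ell$, either class will do.

Let $e<\ell$. Call a row or column *clean* if no bichromatic edge meets it. Each edge meets at most one row and one column, so at most $e$ rows and $e$ columns are not clean. In particular, clean rows and clean columns exist. Every clean row is joined to every clean column by a monochromatic edge, so they all have the same color.

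Let $U$ be the class of the other color. It has at most $2\ell e$ vertices besides ports. If a port lies in $U$, then neither of its two rows is clean. Hence $U$ has at most $e/2$ ports. $\square$

We now fix the parameters
$$K=6k,\qquad R=Kw^*+2,\qquad\ell=16(R+1),$$
and an odd integer $\Lambda=2j-1$ such that
$$\Lambda R<kM<\Lambda(R+1).\tag{4.1}$$
Such an integer exists because $kM/(R(R+1))\ge256$. From $M\ge\ell^2$ and $R>6k$, we obtain
$$16\ell<\Lambda<M/6.\tag{4.2}$$

The graph $G(\Phi)$ is built in three steps.

1. Take a core $C_u$ for each literal $u$. Join each pair $C_u,C_{u'}$ by $Kw_{uu'}$ edges between ports, using each port at most once.
2. Fix a variable $u_1$. To unused ports of each of $C_{u_1}$ and $C_{\bar u_1}$, attach one *large comb* $Q_j$ and one *small comb* $Q_{j-1}$.
3. Within each core, join the remaining ports in pairs.

The first two steps use an even number of ports in each core, and at most $Kf(2k-1)+2\le R$ of them. A core has $8(R+1)$ ports, so the construction is possible. It takes polynomial time and gives a connected simple graph of maximum degree three, with
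$$d/2=kM+2\Lambda-2.$$

For a solution $T$, let $S_T$ consist of the cores $C_u$ with $u\in T$ and the combs attached to them. Then
$$\mathrm{Vol}(S_T)=d/2,\qquad|\partial S_T|=Kw^*.\tag{4.3}$$

### 4.2. The local minimizers of the constructed graph

**Theorem 4.1.** *Every local minimizer for $G=G(\Phi)$ is global. More precisely:*

(i) *If $\Phi$ has no solution, then $h(G)=1/\Lambda$, and every local minimizer is supported on the two large combs.*

(ii) *If $\Phi$ has a solution, then $h(G)=2Kw^*/d<1/\Lambda$, and the local minimizers are exactly the vectors*
$$\frac2d\Big(\theta\,\mathbf 1_{S_T}-(1-\theta)\,\mathbf 1_{V\setminus S_T}\Big),\qquad T\text{ a solution},\quad0\le\theta\le1.\tag{4.4}$$

*Proof.* Let $x$ be a local minimizer of value $\mu$. Fix $v\in W(x)$ and a flow $p$ with $B^Tp=\mu Dv$. Each core contains an odd cycle, so Theorem 3.2 gives
$$\mu\le1/\Lambda.\tag{4.5}$$

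We first show that no level set $S$ splits a core. Replacing $(x,v,p)$ by its negative if necessary, assume that $v=1$ on $S$. Color a core by membership in $S$, take $e$ and $U$ from Lemma 4.2, and put $S'=S\triangle U$. This removes the $e$ cut edges in the core and creates at most one new cut edge for each port in $U$. By (2.1) and (2.2),
$$|\partial S|-\frac e2\ \ge\ |\partial S'|\ \ge\ \mu\big(\mathrm{Vol}(S)-\mathrm{Vol}(U)\big)\ \ge\ |\partial S|-8\ell\mu e.$$
Since $8\ell\mu<1/2$ by (4.2) and (4.5), we get $e=0$.

Next, the flow on the edge leaving a branch $A'$ of a comb has absolute value at most $\mu\mathrm{Vol}(A')\le1$. By Lemma 2.1, $x$ can jump across this edge only if $\mu=1/\Lambda$ and $A'$ is an entire large comb. We now distinguish two cases.

*Case 1: $x$ vanishes on all cores.* Then $x$ is supported on the large combs, whose total volume is $2\Lambda$. Since $x\ne0$, it has a jump, so $\mu=1/\Lambda$. If $\Phi$ had a solution $T$, then (3.1) and (4.3) would give
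$$\Lambda Kw^*\ge d/2-2\Lambda=kM-2.$$
However, (4.1) gives $\Lambda Kw^*<kM-2\Lambda$. So in this case $\Phi$ has no solution.

*Case 2: some level set contains a core.* Let $S$ be any such level set, and put $T=\{u:C_u\subset S\}$. Since $\mathrm{Vol}(S)\le d/2<(k+1)M$, we have $1\le|T|\le k$. If $T$ were not a solution, (2.2) and Lemma 4.1 would give
$$\mu\ge\frac{Kw(T)}{|T|M+4\Lambda}\ge\frac{K(w^*+1)}{k(M+4\Lambda)}>\frac1\Lambda.$$
The last inequality holds because
$$\Lambda K(w^*+1)-4k\Lambda=\Lambda(Kw^*+2k)\ge\Lambda(R+1)>kM.$$
This contradicts (4.5), so $T$ is a solution.

The boundary of $S$ consists of $Kw^*$ edges between cores and at most two edges attaching large combs. Hence $\mu\le R/(kM)<1/\Lambda$. It follows that $x$ is constant on each core together with its combs. Every level set therefore contains a core, and by the preceding argument it equals $S_T$ for some solution $T$.

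In particular, all level sets have volume $d/2$. Those of the same sign are nested and hence equal, and those of opposite signs are complementary. So $x$ has the form (4.4), and $\mu=2Kw^*/d$.

The case that occurs is determined by $\Phi$, and in each case all local minimizers have the same value. A global minimizer is among them, so this value is $h(G)$. Finally, every vector (4.4) belongs to $\pi$ and has value $2Kw^*/d$, so it is a global minimizer. $\square$

### 4.3. Hardness of recognition and approximation

**Corollary 4.1.** *On connected graphs of maximum degree three, finding a local minimizer is NP-hard, and deciding whether a given rational point of $\pi$ is a local minimizer is coNP-complete.*

*Proof.* By Theorem 4.1, the value of any local minimizer for $G(\Phi)$ decides $\Phi$. If $A$ is a large comb, then $\mathbf 1_A/\Lambda\in\pi$ has value $1/\Lambda$. It is therefore a local minimizer exactly when $\Phi$ has no solution.

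For membership in coNP, note that the vectors $v$ admitting a flow in Lemma 2.1(c) form a convex set. If (c) fails, it fails at a vertex of $W(x)$. Such a vertex has polynomial size, and the failure can be checked by linear programming. $\square$

By Proposition 3.1, it is equally hard to find a point of $\pi$ at which $I$ has no descent of slope greater than $1/(5d^3)$.

We next consider approximation in distance. Following Kumar and Sivakumar [11] and Feige, Langberg, and Nissim [7], we make the solutions of $\Phi$ carry many copies of an error-correcting encoding. We use the following consequence of list decoding for Reed–Solomon codes concatenated with Hadamard codes.

**Lemma 4.3** ([9, 17]). *There is a polynomial-time computable family of maps $\mathrm{Enc}:\{0,1\}^\nu\to\{0,1\}^N$, with $N$ polynomial in $\nu$, having the following property. Given any word of length $N$, one can list in polynomial time all $\xi$ for which $\mathrm{Enc}(\xi)$ agrees with that word in at least $(\frac12+\frac1{4\nu})N$ positions.*

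**Theorem 4.2.** *There is a constant $\gamma>0$ with the following property. Consider connected graphs of maximum degree three on which every local minimizer is global. Suppose that, for every such graph, a polynomial-time algorithm outputs a list of vectors in $\mathbb Q^n$ such that*
$$\|y-x\|\le1-n^{-\gamma}$$
*for some listed vector $y$ and some local minimizer $x$. Then* P = NP. *If a randomized polynomial-time algorithm does so with at least inverse polynomial probability, then* NP = RP.

*Proof.* Let $\Psi$ be a 3-CNF formula. After adding unused variables, we may assume that it has $\nu\ge2$ variables and at most $\nu$ clauses.

We first construct $\Phi$. Encoding the gates of a circuit for $\mathrm{Enc}$ gives a 3-CNF formula of polynomial size which expresses that $\xi$ satisfies $\Psi$ and that $N$ designated variables $u_1,\dots,u_N$ spell $\mathrm{Enc}(\xi)$. Add a variable $o$, and replace each clause $l_1\vee l_2\vee l_3$ by the NAE clauses $(l_1,l_2,g)$ and $(\bar g,l_3,o)$, with a new variable $g$. These two clauses can be satisfied exactly when $l_1,l_2,l_3,o$ are not all equal.

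The resulting instance has a solution if and only if $\Psi$ is satisfiable. In every solution, $(u_1,\dots,u_N)$ or its complement equals $\mathrm{Enc}(\xi)$ for some satisfying assignment $\xi$ of $\Psi$. Let $k_0$ be the number of variables so far. For each $i\le N$, add $\rho=4\nu k_0$ copies $u_{i,1},\dots,u_{i,\rho}$, forced to equal $u_i$ by the clauses $(u_i,u_i,\bar u_{i,r})$. This is the instance $\Phi$.

The graph $G(\Phi)$ has $n\le\nu^C$ vertices for an absolute constant $C$. Set $\gamma=1/C$. Suppose that $\Psi$ is satisfiable and that the algorithm succeeds. Then $\|y-x\|\le1-1/\nu$ for a listed $y$ and some $x$ of the form (4.4).

We claim that a level set of $y$ is correlated with a solution. For the positive and negative parts,
$$\|y-x\|=\|y^+-x^+\|+\|y^--x^-\|,\qquad\|x^+\|+\|x^-\|=1.$$
After changing the signs of both vectors if necessary, we have $x^+\ne0$ and $\|y^+-x^+\|\le(1-1/\nu)\|x^+\|$. Write $x^+=c\,\mathbf 1_S$, where $c>0$ and $S=S_T$ for a solution $T$. Since
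$$\|y^+-x^+\|\ge\int_0^c\mathrm{Vol}\big(S\triangle\{y>\tau\}\big)\,d\tau,$$
some level set $Y$ of $y$ satisfies
$$\mathrm{Vol}(S\triangle Y)\le\Big(1-\frac1\nu\Big)\frac d2.$$

Call a vertex *marked* if it lies in the core of some $u_{i,r}$ or $\bar u_{i,r}$. The unmarked vertices have volume at most $2k_0M+4\Lambda\le3k_0M$, while $d\ge2\rho M=8\nu k_0M$. Thus the marked vertices have volume at least $(1-\frac1{2\nu})d$. The fraction of the marked volume on which $S$ and $Y$ disagree is at most
$$\frac12\cdot\frac{1-1/\nu}{1-1/(2\nu)}\le\frac12-\frac1{4\nu}.$$

Partition the marked vertices into $N$-tuples by fixing the copy index $r$, the sign of the literal, and the position in the core, and letting $i$ vary. The vertices of a tuple have equal degrees. Hence, on some tuple, $\mathbf 1_Y$ agrees with $\mathbf 1_S$ in at least $(\frac12+\frac1{4\nu})N$ positions. On every tuple, $\mathbf 1_S$ spells $\mathrm{Enc}(\xi)$ or its complement, where $\xi$ satisfies $\Psi$.

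We can now decide $\Psi$. For every listed vector $y$, every level set $Y$ of $y$, and every tuple, apply Lemma 4.3 to the restriction of $\mathbf 1_Y$ to that tuple and to its complement. Accept if one of the decoded assignments satisfies $\Psi$. This takes polynomial time, never accepts an unsatisfiable formula, and accepts a satisfiable one whenever the assumed algorithm succeeds. In the randomized case, repeat the procedure polynomially many times. $\square$

The constant $1$ in Theorem 4.2 is optimal, because $\|0-x\|=1$ for all $x\in\pi$. The list may consist of all iterates from all restarts of a method. The theorem therefore applies to ADMM with any penalty parameters and any exact or inexact projection, provided that the total running time is polynomial.

## 5. Examples

In this section, we show that the bounds of Section 3 cannot be improved in general.

**Example 5.1 (Equality in (3.2)).** Let $a,b\ge1$ be integers, $r=4(a+b)$, and $\lambda=4r-3$. Join two copies $H_1,H_2$ of the complete graph $K_r$ by $b$ disjoint edges. At each of $a$ further vertices in each clique, attach a pendant path with $2r-1$ vertices. Each path has volume $\lambda$, each clique has volume $(a+b)\lambda$, and $d/2=(2a+b)\lambda$.

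Let $S$ be the union of the paths and $x=\mathbf 1_S/\mathrm{Vol}(S)$. Then $s=2a\lambda$ and $\mu=I(x)=1/\lambda$. Given $v\in W(x)$, we construct a flow as in Lemma 2.1(c).

Each path sends its total supply, which is one unit, to its clique. The surplus of $H_j$ is then $b_j=a+\mu(v,\mathbf 1_{H_j})_d\ge-b$. Since $b_1+b_2=0$, we have $|b_1|\le b$, and we send $b_1/b$ from $H_1$ to $H_2$ along each joining edge. The remaining supplies $g_i$ sum to zero in each clique and satisfy $|g_i|\le\mu r+1\le2$. They are routed by sending $(g_i-g_{i'})/r\in[-1,1]$ from $i$ to $i'$ on every clique edge.

Thus $x$ is a local minimizer. The cut between the two cliques gives
$$h(G)\le\frac b{(2a+b)\lambda}=\Big(1-\frac{2s}d\Big)\mu.$$
Hence the lower bound in (3.2) is attained for every rational value of $2s/d$ in $(0,1)$.

**Example 5.2 (Cockroach graphs).** The graph $C_{4k}$, $k\ge2$, used as a test in [19], is a ladder with $k$ rungs and two pendant paths of $k$ vertices attached at one end. By Lemma 3.3(ii), the value of any local minimizer satisfies
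$$\mu\le\frac1{2k-1}\qquad\text{or}\qquad\mu\in\Big\{1,\frac13,\dots,\frac1{2k-3}\Big\}.$$
A cut with one edge has ratio at least $1/(2k-1)$, and $d/2=5k-2$, so $h(C_{4k})\ge2/(5k-2)$. Apart from the $k-1$ exceptional values, every local minimizer is therefore within the factor $(5k-2)/(4k-2)\le4/3$ of the optimum.

The exceptional values cannot all be dropped. The graph is bipartite, and if $v\in\{\pm1\}^n$ describes its bipartition, then $W(v/d)=\{v\}$. Sending one unit along every edge from its positive to its negative end shows that $v/d$ is a local minimizer of value $1$. The same argument works for every connected bipartite graph, so Theorem 3.2 fails without its hypothesis on odd cycles.

## 6. Conclusion

We have shown that, in the 1-Laplacian formulation of the Cheeger problem, settling for a local minimizer does not remove the NP-hardness. Even on graphs of maximum degree three with no spurious local minimizers, no polynomial-time method can always come within distance $1-n^{-\gamma}$ of one, unless P = NP. This is a worst-case statement and is consistent with the good performance of restarted ADMM on the graphs tested in [19]. It shows that a general polynomial-time guarantee for such methods has to aim at a weaker object, such as an eigenvector. Our construction uses vertices of degrees one and two, and we leave open whether the same hardness holds for regular graphs.
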